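# A Short Proof of the Geometric Interpretation of Nyström-Based Kernel Machines and Its Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method can accelerate a kernel machine in several ways. Li, Liu and Zhang showed that low-rank linearization amounts to training on projected data, provided that the landmarks lie in the span of the data or a representer property holds. From this they derived a way to solve the Gram matrix substitution problem, an error bound, and rates for two machines. We give a shorter, self-contained proof of these results. The residual of one least-squares problem yields both sufficient conditions and the solution of the substitution problem. The error bound follows from Pythagoras' theorem. The rates, originally based on external stability estimates, follow from one comparison of objective values, which also improves their exponent for support vector machines from $1/4$ to $1/2$.

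## I. Introduction

Kernel machines fit non-linear models by working linearly in a Hilbert space. The price is a Gram matrix whose size is quadratic in the number of training points. The Nyström method lowers this price by using a few landmarks.

There are three common ways to apply it. The Gram matrix substitution approach (GSA) trains with an approximate Gram matrix [2]. The low-rank linearization approach (LLA) factors that matrix and trains a linear model [3]. Nyström computational regularization (NCR) searches only in the span of the landmarks [4]. Li, Liu and Zhang [1] related all three to a subspace projection approach (SPA). Their main theorem [1, Props. 5 and 6] gives two sufficient conditions for LLA and SPA to be equivalent, without convexity or continuity. Its consequences [1, Props. 3 and 4, Cors. 2 and 3] include rates for kernel ridge regression (KRR) and the kernel support vector machine (KSVM), for which they invoke Cortes et al. [5].

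Special cases of the equivalence appear elsewhere. For KRR, see Wild et al. [6, Thm. 5] and Epperly [7, Thm. 6.3]. For convex losses with a quadratic penalty, Della Vecchia et al. [8, Sec. 4.1] remark that the restricted problem can be rewritten with a projector. On the side of errors, Yang et al. [9] and Jin et al. [10] use convex duality to bound the objective gap by the spectral error of the Gram matrix. Together with strong convexity, such bounds give the exponent $1/2$ in their settings, so we do not claim that exponent as new.

In this paper, we prove the theorem of [1] and the listed consequences using only elementary facts about projections and convex functions. Two ideas are borrowed. Splitting off a component that the loss cannot see is the classical proof of the representer theorem [11]. Comparing a restricted minimizer with a projected solution is standard in Nyström analysis, for example in [8]. Our contributions are as follows.

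- One explicit decomposition replaces the separate arguments of [1] for the sampling condition, the representer condition, and the passage from LLA to GSA.
- The representer property is used only for the given training data, as it is defined in [1]. The proof there applies it to the projected data.
- One chain of inequalities gives both rates, without duality or stability estimates for the coefficients.

Section II fixes the setting, and Section III states the results. Section IV compares the proofs and gives examples, and Section V concludes. The remaining proofs are in the appendices.

## II. Background

### A. Notation

Let $\mathcal H$ be a real Hilbert space. We identify the mapped training points $x_1,\dots,x_n\in\mathcal H$ with the linear map
$$X:\mathbb R^n\to\mathcal H,\qquad X\alpha=\sum_i\alpha_ix_i .$$
Its adjoint is $X^*f=(\langle f,x_i\rangle)_{i\le n}$, and the Gram matrix is $K=X^*X$. Other tuples of vectors are treated in the same way. We write $\operatorname{ran}$ for the range, $\dagger$ for the pseudo-inverse, $\|\cdot\|$ for Hilbert and Euclidean norms, and $\|\cdot\|_2$ for the spectral norm.

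### B. Kernel Machines

A kernel machine minimizes
$$R(f)=\ell(X^*f)+\Omega(\|f\|^2)\quad\text{over}\quad V=\operatorname{ran}X. \tag{1}$$
The functions $\ell:\mathbb R^n\to\mathbb R$ and $\Omega:[0,\infty)\to[-\infty,+\infty]$ are arbitrary. In [1], $\ell(z)=\frac1n\sum_i\mathcal L(z_i,y_i)$ for a loss $\mathcal L$ and labels $y_i$. Infinite losses are discussed in Section IV-B. We denote a solution of (1) by $f^*=X\widetilde\alpha$.

### C. Nyström Method

From landmarks $C:\mathbb R^m\to\mathcal H$, one forms an orthonormal tuple $B=CA$, where $A\in\mathbb R^{m\times s}$ and $B^*B=I$. The associated objects are listed below. Note that $T\subseteq S$.

| Notation | Meaning |
|---|---|
| $S=\operatorname{ran}B$ | Nyström subspace |
| $P=BB^*$ | Orthogonal projector onto $S$ |
| $G=B^*X$ | Linearized data |
| $\widetilde X=PX=BG$ | Projected data |
| $T=\operatorname{ran}\widetilde X$ | Span of the projected data |
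| $\widetilde K=X^*PX=G^\top G$ | Approximate Gram matrix |

### D. GSA, LLA, NCR and SPA

The four approaches solve the following problems:
$$
\begin{aligned}
\text{GSA:}&\quad \min_{\alpha\in\mathbb R^n}\ \ell(\widetilde K\alpha)+\Omega(\alpha^\top\widetilde K\alpha),\\
\text{LLA:}&\quad \min_{w\in\mathbb R^s}\ \ell(G^\top w)+\Omega(\|w\|^2),\\
\text{NCR:}&\quad \min_{f\in\operatorname{ran}C}\ R(f),\\
\text{SPA:}&\quad \min_{f\in T}\ \ell(\widetilde X^*f)+\Omega(\|f\|^2).
\end{aligned}
$$
A solution $\hat w$ of LLA predicts $\hat w^\top B^*x=\langle B\hat w,x\rangle$ at $x\in\mathcal H$. It is therefore identified with $f^{\rm LLA}=B\hat w$. A solution $\hat\alpha$ of GSA gives the predictor $f^{\rm GSA}=X\hat\alpha$.

## III. Proposed Proof

### A. Motivation and Decomposition

All four problems minimize the same function $R$. Indeed,
$$\widetilde X^*f=X^*Pf=X^*f\qquad\text{for }f\in S, \tag{2}$$
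so **SPA minimizes $R$ over $T$**. The objective of LLA is $R(Bw)$, so **LLA minimizes $R$ over $S$**. In particular, NCR is the case $S=\operatorname{ran}C$ of LLA. The objective of GSA is $R(\widetilde X\alpha)$, so
$$\alpha\text{ solves GSA}\iff\widetilde X\alpha\text{ solves SPA}. \tag{3}$$

These reformulations are also made in [1]. It remains to pass from $S$ to $T$. We do so by solving $G\alpha\approx w$ in the least-squares sense. The residual is then orthogonal to the *original* data as well as to the projected data.

**Proposition 1.** *Every $f=Bw\in S$ can be written as*
$$f=t+u,\qquad t=\widetilde XG^\dagger w\in T,\qquad u\in S,\quad u\perp V,\quad u\perp T. \tag{4}$$
*In particular, $t$ is the orthogonal projection of $f$ onto $T$.*

*Proof.* We have $u=f-t=B(I-GG^\dagger)w\in S$. Since $GG^\dagger$ is the orthogonal projector onto $\operatorname{ran}G$, (2) gives
$$\widetilde X^*u=X^*u=G^\top(I-GG^\dagger)w=0.\qquad\Box$$

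### B. Implications of the Equivalence

We use the two notions of equivalence from [1].

**Definition 1.** LLA and SPA are *strongly equivalent* if their solution sets in $\mathcal H$ coincide. They are *weakly equivalent* if projecting any solution of LLA onto $T$ gives a solution of both problems.

Strong equivalence implies weak equivalence, because the projection fixes $T$.

**Proposition 2.** *Suppose that LLA and SPA are weakly equivalent, and let $\hat w$ solve LLA. Let $t$ be the projection of $f^{\rm LLA}$ onto $T$, so that $t=f^{\rm LLA}$ under strong equivalence.*

1. *The vector $\hat\alpha=G^\dagger\hat w$ solves GSA and satisfies $\widetilde X\hat\alpha=t$.*
2. *For every $\hat\alpha$ with $\widetilde X\hat\alpha=t$,*
$$\|t-f^*\|^2=\hat\alpha^\top\widetilde K\hat\alpha+\widetilde\alpha^\top K\widetilde\alpha-2\hat\alpha^\top\widetilde K\widetilde\alpha, \tag{5}$$
$$\|t-f^*\|\le\|K-\widetilde K\|_2^{1/2}\|\widetilde\alpha\|+\|K\|_2^{1/2}\|\hat\alpha-\widetilde\alpha\|. \tag{6}$$

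This covers Propositions 3 and 4 and Corollary 3 of [1]. To obtain rates from (6), one would have to estimate $\|\hat\alpha-\widetilde\alpha\|$ for each machine. The next result avoids that step.

**Proposition 3.** *Let $\Omega(r)=\lambda r$ with $\lambda>0$. Suppose that $\ell$ is convex, and is $L$-Lipschitz on the ball $\{z:\|z\|\le\|K\|_2\|\widetilde\alpha\|\}$. Then*
$$\|f^{\rm LLA}-f^*\|^2\le\frac{L\|\widetilde\alpha\|}{\lambda}\,\|K-\widetilde K\|_2. \tag{7}$$

The factor $L\|\widetilde\alpha\|/\lambda$ does not depend on the landmarks or on $B$. The proposition applies to both machines considered in [1].

- For KRR, $\ell(z)=\frac1n\|z-y\|^2$, and we may take $L=\frac2n(\|K\|_2\|\widetilde\alpha\|+\|y\|)$.
- For KSVM, $\ell(z)=\frac1n\sum_i\max\{0,1-y_iz_i\}$ with $y_i=\pm1$, and we may take $L=n^{-1/2}$. An unpenalized offset is covered as well, since $z\mapsto\inf_b\ell(z+b\mathbf 1)$ is convex and has the same Lipschitz bound.

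**Corollary 1.** *For both KRR and KSVM, $\|f^{\rm LLA}-f^*\|=O(\|K-\widetilde K\|_2^{1/2})$.*

Since $0\preceq\widetilde K\preceq K$, we have $\|K-\widetilde K\|_2^{1/2}\le\|K\|_2^{1/4}\|K-\widetilde K\|_2^{1/4}$. Hence Corollary 1 contains [1, Cor. 2], whose exponents are $1/2$ for KRR and $1/4$ for KSVM.

### C. Sufficient Conditions for the Equivalence

The following is the representer hypothesis of [1, Defs. 3 and 4].

**Definition 2.** The objective $R$ has the *weak representer property* if $R(v)\le R(v+u)$ for all $v\in V$ and $u\perp V$. It has the *strong representer property* if, in addition, the inequality is strict whenever $u\ne0$.

By Pythagoras' theorem, a non-decreasing $\Omega$ gives the weak property, and a strictly increasing $\Omega$ gives the strong one. We can now state the main theorem of [1].

**Proposition 4 (Main theorem).**

1. *If $C=XW$ for some matrix $W$, then $S=T$, and LLA and SPA are strongly equivalent.*
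2. *For arbitrary landmarks, the weak representer property implies weak equivalence, and the strong representer property implies strong equivalence.*

Both parts concern the residual $u$ in (4). The first hypothesis forces it to vanish, and the second shows that discarding it does not increase $R$.

## IV. Comparison and Examples

### A. Comparison with Earlier Proofs

| Result in [1] | Argument in [1] | Argument here |
|---|---|---|
| Sampling condition (Prop. 5) | A separate rank computation | $u$ is orthogonal to itself |
| Representer condition (Prop. 6) | Two cases by contradiction, then the weak case | The inequality $R(t)\le R(f)$ |
| LLA to GSA (Cor. 3, Prop. 4) | Strong and weak cases, two auxiliary lemmas, a null-space computation | Read off from (4) |
| Error bound (Prop. 3) | Expansion and regrouping | The same identity, by Pythagoras |
| Rates (Cor. 2) | Equivalence, the error bound, and two external stability estimates | Comparison with $Pf^*$ |

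Appendix C also supplies two steps that are not written out in [1]. It transfers the representer hypothesis from $V$ to $T$, which need not lie in $V$. It also shows that solutions of SPA solve LLA, without assuming that LLA has a solution.

If $\Omega$ is assumed monotone, Proposition 4(2) by itself is the classical argument of [11] applied to projected data, and we do not claim to shorten that special case. The simplification concerns the full theorem with its consequences, which the statements in [6]–[8] do not cover.

### B. Examples

*First*, the exponent in Corollary 1 cannot be increased. Take $\mathcal H=\mathbb R^2$, $n=1$, $x_1=e_1$ and $y_1=\lambda=1$. Both the square loss and the hinge loss give $f^*=e_1/2$. If $S$ is the line at angle $\theta$ to $e_1$, then $\|K-\widetilde K\|_2=\sin^2\theta$. Every point of $S$ is at distance at least $\frac12|\sin\theta|$ from $f^*$.

*Second*, consider losses that may equal $+\infty$. If the representer property is assumed for every data set, it applies to $\widetilde X$. Then (2) gives (8) below directly, and the proof stands whenever the objective is well defined.

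If the property is assumed only for the given data, the weak statement can fail for such losses. Take $\mathcal H=\mathbb R^3$, $n=1$, $x_1=e_1$ and $S=\operatorname{span}(e_1+e_2,e_3)$. Let $\ell(1)=0$ and $\ell=+\infty$ elsewhere. Let $\Omega(1)=0$, $\Omega(3)=1$ and $\Omega=2$ elsewhere. The weak representer property holds, and $e_1+e_2+e_3$ solves LLA with value $1$. However, its projection $e_1+e_2$ has value $2$. Thus finiteness of $\ell$ cannot simply be dropped under this reading.

## V. Conclusion

LLA and SPA minimize one function over two nested subspaces, and the extra directions available to LLA are orthogonal to the training data. This fact gives both equivalence criteria of Li, Liu and Zhang and their formula for GSA. Their rates follow because the projection of the exact solution is feasible for LLA.

## Appendix A: Proof of Proposition 2

By (4), $t=\widetilde XG^\dagger\hat w$. By weak equivalence, $t$ solves SPA. So (3) proves part 1.

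For part 2, put $\delta=\hat\alpha-\widetilde\alpha$. The two terms of $t-f^*=PX\delta-(I-P)X\widetilde\alpha$ are orthogonal, so
$$\|t-f^*\|^2=\delta^\top\widetilde K\delta+\widetilde\alpha^\top(K-\widetilde K)\widetilde\alpha .$$
Expanding gives (5). Using $\widetilde K\preceq K$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives (6). $\Box$

## Appendix B: Proof of Proposition 3

Projection onto $V$ preserves the loss and does not increase the norm. Hence $f^*$ minimizes $R$ over all of $\mathcal H$. For $f\in\mathcal H$ and $0<\theta<1$, convexity of $\ell$ gives
$$R(f^*)\le R\big((1-\theta)f^*+\theta f\big)\le(1-\theta)R(f^*)+\theta R(f)-\lambda\theta(1-\theta)\|f-f^*\|^2 .$$
Subtracting $R(f^*)$, dividing by $\theta$ and letting $\theta\to0$ yields the usual bound $\lambda\|f-f^*\|^2\le R(f)-R(f^*)$.

Now $f^{\rm LLA}$ minimizes $R$ over $S$, which contains $Pf^*$, and $\|Pf^*\|\le\|f^*\|$. Therefore
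$$\lambda\|f^{\rm LLA}-f^*\|^2\le R(Pf^*)-R(f^*)\le\ell(\widetilde K\widetilde\alpha)-\ell(K\widetilde\alpha)\le L\|K-\widetilde K\|_2\|\widetilde\alpha\|.$$
In the last step, both arguments of $\ell$ lie in the stated ball because $\|\widetilde K\|_2\le\|K\|_2$. $\Box$

## Appendix C: Proof of Proposition 4

Let $f\in S$, and write $f=t+u$ as in (4).

*Part 1.* Since $B=XWA$, we have $u\in S\subseteq V$. Also $u\perp V$, so $u=0$. Hence $S=T$, and the two problems coincide.

*Part 2.* Choose $v\in V$ with $\|v\|=\|t\|$. This is possible even if $V=\{0\}$, since then $t=0$. Adding $u$ to either $v$ or $t$ leaves its finite loss unchanged. In both cases it changes the penalty from $\Omega(\|t\|^2)$ to $\Omega(\|t\|^2+\|u\|^2)$. So the hypothesis $R(v)\le R(v+u)$ gives
$$R(t)\le R(f), \tag{8}$$
and under the strong property the inequality is strict unless $u=0$.

If $f$ solves LLA, then by (8) $t$ minimizes $R$ over $S$, and hence over $T$. This is weak equivalence. Under the strong property we must also have $u=0$, so $f=t$ solves SPA. Conversely, if $g$ solves SPA, then $R(g)\le R(t)\le R(f)$ for every $f\in S$, so $g$ solves LLA. $\Box$

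## References

[1] W. Li, M. Liu, and D. Zhang, "Geometric interpretation of running Nyström-based kernel machines and error analysis," arXiv:2002.08937, 2020.

[2] C. K. I. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," in *Advances in Neural Information Processing Systems*, 2001.

[3] L. Lan, Z. Wang, S. Zhe, W. Cheng, J. Wang, and K. Zhang, "Scaling up kernel SVM on limited resources: A low-rank linearization approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, 2019.

[4] A. Rudi, R. Camoriano, and L. Rosasco, "Less is more: Nyström computational regularization," in *Advances in Neural Information Processing Systems*, 2015.

[5] C. Cortes, M. Mohri, and A. Talwalkar, "On the impact of kernel approximation on learning accuracy," in *Proc. AISTATS*, 2010.

[6] V. Wild, M. Kanagawa, and D. Sejdinovic, "Connections and equivalences between the Nyström method and sparse variational Gaussian processes," arXiv:2106.01121, 2021.

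[7] E. N. Epperly, "Make the most of what you have: Resource-efficient randomized algorithms for matrix computations," arXiv:2512.15929, 2025.

[8] A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco, "The Nyström method for convex loss functions," *J. Mach. Learn. Res.*, vol. 25, no. 360, pp. 1–60, 2024.

[9] T. Yang, Y.-F. Li, M. Mahdavi, R. Jin, and Z.-H. Zhou, "Nyström method vs random Fourier features: A theoretical and empirical comparison," in *Advances in Neural Information Processing Systems*, 2012.

[10] R. Jin, T. Yang, M. Mahdavi, Y.-F. Li, and Z.-H. Zhou, "Improved bounds for the Nyström method with application to kernel classification," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] B. Schölkopf, R. Herbrich, and A. J. Smola, "A generalized representer theorem," in *Proc. COLT*, 2001.
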